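# The Tangent Kernel of a Deep ReLU Network Keeps Its Function Space Under Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy variable importance methods linearize a network at its fitted weights, so their accuracy depends on the neural tangent kernel after training. For deep ReLU networks, the function space of this kernel has been identified only in regimes where the kernel stays near its initial value. Singh et al. (2026) therefore assume that its eigenvalues decay polynomially, and leave the proof open. We determine the function space in the feature-learning regime. Take at least two hidden layers, any data in $[0,1]^p$, any step sizes and any finite number of stochastic gradient steps. Then the infinite-width trained kernel lies, in the positive semidefinite order, between two positive multiples of the Laplace kernel. Its function space is therefore the Sobolev space of order $(p+1)/2$, as at initialization, and its eigenvalues have order $j^{-1-1/p}$. If any positive amount of noise is added to the first layer, the lower kernel bound and the eigenvalue bound hold with constants free of the data and the sample size. Norm constraints alone imply no such decay. As applications, the lazy model contains every retrained network, and lazy variable importance has a root-$n$ expansion under alternatives as well as under the null.

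**Keywords:** Eigenvalue Decay, Feature Learning, Lazy Training, Neural Tangent Kernel, Variable Importance

## 1 Introduction

The importance of a group of variables can be measured by the accuracy lost when a model is refitted without them (Williamson et al., 2023). Retraining a deep network for every group is expensive. Lazy variable importance (VI) instead linearizes the network at its fitted weights and solves a ridge problem (Gao et al., 2022). The refit is a kernel method whose kernel is the neural tangent kernel (NTK) of the *trained* network.

Two properties of this kernel decide whether the method works. Its eigenvalues must decay fast enough to control the variance, and its reproducing kernel Hilbert space (RKHS) must be rich enough to describe the reduced model. We establish both for wide deep ReLU networks whose features move during training.

### 1.1 Related Literature

Singh et al. (2026) extend lazy VI to binary classification. Their Assumption (A1) requires the eigenvalues of the normalized trained kernel matrix to satisfy $\mu_j\le cj^{-\alpha}$ for some $\alpha>1$. They support it by simulation and state that they cannot prove it. Their final theorem concerns the null hypothesis and networks with $o(\sqrt n/\log n)$ parameters, and they ask about overparameterized networks.

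At initialization, the NTK of Jacot et al. (2018) is well understood. Its eigenvalue decay was found by Bietti and Mairal (2019), Bietti and Bach (2021) and Li et al. (2024). Geifman et al. (2020), Chen and Xu (2021) and Bietti and Bach (2021) identified its RKHS on the sphere with that of the Laplace kernel. These arguments rest on closed-form, rotation-invariant kernels, a structure that training destroys.

The trained kernel, or "after-kernel" (Long, 2021), has mostly been studied by experiment. Vyas et al. (2022) found that a fixed after-kernel predicts better than the initial kernel but does not acquire the network's data-scaling exponent. Bordelon et al. (2024) saw the fitted spectral slope of a ResNet change during training. For one hidden layer, Velikanov and Yarotsky (2021) obtained the exponent $1+1/p$ in the mean-field regime from the kernel's diagonal singularity. Dou and Liang (2021) and Lobo et al. (2026) study how training adapts the kernel of such networks.

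For deep networks, the feature-learning limit is described by Yang and Hu (2021) and Bordelon and Pehlevan (2022). The closest rigorous result we know is that of Chen et al. (2025): for smooth activations, the features of finitely many inputs stay linearly independent. We borrow their idea of conditioning on the training history.

### 1.2 Our Contributions

- **Function space.** After any finite training run, the infinite-width NTK has the same RKHS as at initialization, with an equivalent norm (Theorem 3). The steps need not be small, and the data need not be in general position.
- **Spectrum.** The trained kernel has eigenvalue exponent exactly $1+1/p$ (Corollary 4). With first-layer noise, the constant is free of the sample size, which proves (A1) for sufficiently wide networks trained in this way (Theorem 5). Assumption (A1) does not hold uniformly over the norm-constrained class for which it was posed (Proposition 6).
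- **Inference.** Lazy refitting loses no expressive power relative to retraining (Corollary 7). For Sobolev targets it gives a root-$n$ expansion whether or not the variables are important (Theorem 8).

### 1.3 Notations

Let $\mathcal X=[0,1]^p$, $\bar x=(x,1)$, $\varphi(u)=\max(u,0)$, $\varphi'=1_{(0,\infty)}$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. The standard normal distribution function is $\Phi$. Throughout,
$$s=\frac{p+1}{2},\qquad r=\frac p2+\frac54 .$$

For a kernel $K$ and a finitely supported signed measure $\nu$, put $K[\nu]=\iint K\,d\nu\,d\nu$. We write $K\preceq K'$ if $K[\nu]\le K'[\nu]$ for all such $\nu$. The eigenvalues of $K$ on $L^2(P)$ are $\mu_1(K,P)\ge\mu_2(K,P)\ge\cdots$. When $P$ is an empirical measure, these are the eigenvalues of the normalized kernel matrix. Positive constants $c,C$ may change from line to line.

### 1.4 Organization of the Paper

Section 2 collects the tools we cite, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the appendices.

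## 2 Preliminaries

### 2.1 Kernels and Sobolev Spaces

The RKHS of $K$ is contained in that of $K'$ if and only if $K\preceq CK'$ for some $C$ (Aronszajn, 1950). For $a>p/2$, the kernel
$$k_a(x,x')=\int e^{i\xi\cdot(x-x')}\langle\xi\rangle^{-2a}\,d\xi$$
on a ball or cube $O$ has the Sobolev space $\mathbb H^a(O)$ as its RKHS. The kernel $k_s$ is a multiple of $K_{\rm Lap}(x,x')=e^{-|x-x'|}$.

For a map $F$ from $O$ to a Hilbert space, set
$$[F]_{a,O}=\sup_{\|Y\|\le1}\|\langle F,Y\rangle\|_{\mathbb H^a(O)},$$
and call $F$ **$a$-smooth** if this is finite. Equivalently, its Gram kernel $\langle F(x),F(x')\rangle$ is $\preceq [F]_{a,O}^2k_a$. Smoothness is a local property, by a partition of unity. Random fields are regarded as maps into $L^2$.

For a ball $Q$ with centre $x_0$ and radius $\rho\le1$, let $[F]_Q$ be the order-$r$ norm of $y\mapsto F(x_0+\rho y)$ on the unit ball. We use four facts.

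- **(S1)** $[F\otimes F']_{a,O}\le C[F]_{a,O}[F']_{a,O}$. This covers scalar multiples and products of independent fields.
- **(S2)** Let $\Psi$ be smooth, with derivatives of polynomial growth, on a closed half-space containing the range of $u\in\mathbb H^a(O;\mathbb R^k)$. Then $[\Psi(u)]_{a,O}\le C(1+[u]_{a,O})^C$, where $C$ involves finitely many of the growth bounds.
- **(S3)** If $Q\subset O$, then $[F-F(x_0)]_Q\le C\rho\,[F]_{r,O}$.
- **(S4)** If $(\chi_j)$ is a smooth partition of unity by lattice translates of a function supported in the unit ball, then $\sum_jk_r[\chi_j\nu]\le Ck_r[\nu]$.

Fact (S1) follows from the Schur product theorem and $\langle\cdot\rangle^{-2a}*\langle\cdot\rangle^{-2a}\le C\langle\cdot\rangle^{-2a}$. Facts (S2) and (S4) are the composition and localization theorems (Runst and Sickel, 1996, Chapter 5; Triebel, 1992, §2.4.7).

For (S3), split a scalar $f$ at frequency $1/\rho$. The rescaled high part has norm at most $C\rho^{r-p/2}\|f\|_{\mathbb H^r}$. Every derivative of positive order of the rescaled low part is bounded by $C\rho\int|\xi||\hat f|\le C\rho\|f\|_{\mathbb H^r}$.

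### 2.2 Tensor Programs

Start from finitely many independent standard Gaussian vectors in $\mathbb R^m$ and $m\times m$ matrices with i.i.d. $N(0,1/m)$ entries. A *program* generates finitely many further vectors. Each is obtained by applying a fixed polynomially bounded function coordinatewise, or by multiplying by one of the matrices or its transpose.

Attach a random variable $v^\infty$ to each vector $v$. Initial vectors receive independent standard normals, and coordinatewise functions act on the attached variables. For a product, set
$$(Wv)^\infty=\widehat{Wv}+\sum_j\alpha_ju_j^\infty .$$
The variables $\widehat{Wv}$ are centred and jointly Gaussian, with $\mathbb E[\widehat{Wv}\,\widehat{Wv'}]=\mathbb E[v^\infty v'^\infty]$. The families belonging to different matrices, with $W$ and $W^T$ counted as different, are independent of each other and of the initial variables. The $W^Tu_j$ are the earlier products with $W^T$, and $\sum_j\alpha_j\widehat{W^Tu_j}$ is the $L^2$ projection of $v^\infty$ onto the span of the $\widehat{W^Tu_j}$.

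**Theorem 1** (Yang, 2020, Theorem 2.10 and Remark 2.12). *For vectors $v_1,\dots,v_k$ of a program and polynomially bounded $\Psi$, almost surely*
$$\frac1m\sum_{j=1}^m\Psi(v_{1,j},\dots,v_{k,j})\to\mathbb E\,\Psi(v_1^\infty,\dots,v_k^\infty).$$

## 3 Main Results

### 3.1 Problem Setup

Consider a network with $L\ge2$ hidden layers of width $m$,
$$h_\theta(x)=a^T\varphi(W_L\varphi(\cdots\varphi(W_1\bar x))),\qquad x\in\mathcal X .$$
All weights are initially i.i.d. $N(0,1/m)$. Fix batches $\mathcal B_0,\dots,\mathcal B_{T-1}$ with inputs in $\mathcal X$, step sizes $\eta_t$, and a loss $\ell$ whose derivative $\ell'$ in the first argument is continuous. Batches may overlap or coincide. Step $t$ replaces $\theta_t$ by
$$\theta_t-\frac{\eta_t}{|\mathcal B_t|}\sum_{(x,y)\in\mathcal B_t}\ell'(h_{\theta_t}(x),y)\,\nabla_\theta h_{\theta_t}(x)$$
and then adds $\sigma N_t$ to $W_1$, where $N_t$ has fresh $N(0,1/m)$ entries and $\sigma\ge0$. The case $\sigma=0$ is plain stochastic or full-batch gradient descent. We call these choices a *run*.

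By the homogeneity of $\varphi$, this is the maximal update parametrization of Yang and Hu (2021). Every hidden representation moves by an amount that does not vanish as $m\to\infty$.

**Proposition 2.** *There are deterministic $h_T$ and $K_T$ such that, for all $x,x'\in\mathcal X$, almost surely as $m\to\infty$,*
$$h_{\theta_T}(x)\to h_T(x),\qquad \nabla_\theta h_{\theta_T}(x)\cdot\nabla_\theta h_{\theta_T}(x')\to K_T(x,x').$$
*The function $h_T$ belongs to the RKHS $\mathcal H_T$ of $K_T$.*

For $S\subsetneq[p]$, put $p'=p-|S|$. Let $K_{-S}$ and $h_{T,-S}$ be the restrictions of $K_T$ and $h_T$ to a slice on which $x_S$ is frozen, for example at its mean. Let $\mathcal H_{-S}$ be the RKHS of $K_{-S}$ on $[0,1]^{p'}$. We allow $S=\emptyset$.

### 3.2 The Function Space of the Trained Kernel

**Theorem 3.** *For every run, including every run with $\sigma=0$, there are $0<c\le C<\infty$ such that*
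$$c\,K_{\rm Lap}\preceq K_T\preceq C\,K_{\rm Lap}\quad\text{on }\mathcal X .$$
*Hence $\mathcal H_T=\mathcal H_0=\mathbb H^{(p+1)/2}(\mathcal X)$, with equivalent norms.*

In particular, for every target $f$ and design $P$, the approximation error $\inf_g\{\|f-g\|_{L^2(P)}^2+\lambda\|g\|_{\mathcal H_T}^2\}$ is the same before and after training, up to factors free of $f$, $P$ and $\lambda$.

The proof has two main ideas. First, each pass through the random initial matrices creates a Gaussian signal independent of the training history, and this signal never degenerates. It keeps the first-layer hyperplanes spread out, which gives the lower bound. Second, given the history, each deeper preactivation is a Gaussian field plus a Sobolev drift. We prove a sharp smoothness bound for the sign of such a field, under a hypothesis that passes from one layer to the next. This gives the upper bound.

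**Corollary 4.** *For every run there is $C$ such that, for all $S$, all probability measures $P$ on $[0,1]^{p'}$ and all $j$,*
$$\mu_j(K_{-S},P)\le Cj^{-1-1/p'} .\tag{1}$$
*If $P$ dominates a positive multiple of Lebesgue measure on some open set, then also $\mu_j(K_{-S},P)\ge c_Pj^{-1-1/p'}$.*

### 3.3 Bounds Uniform in the Sample Size

The constants above depend on the run. Assumption (A1) needs a constant that stays bounded as the training set grows.

**Theorem 5.** *Suppose that $\sigma>0$, that $|\ell'|\le1$ (as for the logistic loss) and that $\sum_t|\eta_t|\le R$. There are $c,C$ depending only on $(p,L,T,R,\sigma)$ such that $K_T\succeq cK_{\rm Lap}$, $\|h_T\|_{\mathcal H_T}\le C$, and*
$$K_T(x,x)\le C,\qquad K_T(x,x)+K_T(x',x')-2K_T(x,x')\le C|x-x'| .\tag{2}$$
*Moreover, (1) holds with such a constant.*

Fix any $n$ evaluation points, which may be the training inputs. By Proposition 2, almost surely for all large $m$, all $n$ eigenvalues of the normalized finite-width kernel matrix satisfy (1) with constant $2C$. This is the decay required by (A1), with $\alpha=1+1/p'$ and a constant free of $n$.

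Some use of the training algorithm is unavoidable. Singh et al. (2026) constrain each weight matrix through $\|W\|_{op}$ and the sum $\|W^T\|_{2,1}$ of its row norms. The second quantity dominates the first.

**Proposition 6.** *Let $P$ give mass $1/J$ to each of $J$ disjoint slabs $\{u_{j-1}<x_1<u_j\}$. There is a network with two hidden layers and $\|W^T\|_{2,1}\le2$ for each weight matrix whose NTK $K$ satisfies $\mu_J(K,P)\ge1/(4J)$.*

Taking $J=n$ and $P$ empirical shows that no $\alpha>1$ works uniformly over that class when the width is unrestricted.

### 3.4 Lazy VI for Binary Classification

**Corollary 7.** *The lazy model $h_{T,-S}+\mathcal H_{-S}$ equals $\mathbb H^{(p'+1)/2}([0,1]^{p'})$. It contains the infinite-width limit of every network retrained on the remaining variables, for any depth $L\ge2$ and any run.*

Now let $\ell(u,y)=-yu+\log(1+e^u)$. Take $2n$ i.i.d. observations $(X_i,Y_i)\in\mathcal X\times\{0,1\}$, independent of the run and of the frozen value of $x_S$. Let $f_{0,-S}$ be the logit of $\mathbb P(Y=1\mid X_{-S})$. Define $\hat f_{-S}=h_{T,-S}+\hat g$, where
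$$\hat g=\arg\min_{g\in\mathcal H_{-S}}\ \frac1n\sum_{i\le n}\ell\big((h_{T,-S}+g)(X_{i,-S}),Y_i\big)+\frac\lambda2\|g\|_{\mathcal H_{-S}}^2,\qquad\lambda=n^{-\frac{p'+1}{2p'+1}} .$$
Write $f_0$ and $\hat f$ for the case $S=\emptyset$, and $\ell_i(f)$ for the loss of $f$ on observation $i$. The importance of $S$ and its estimator are
$$\psi_{0,S}=\mathbb E[\ell_1(f_{0,-S})-\ell_1(f_0)],\qquad \hat\psi_{n,S}=\frac1n\sum_{i>n}[\ell_i(\hat f_{-S})-\ell_i(\hat f)].$$

**Theorem 8.** *Suppose that $f_0\in\mathbb H^{(p+1)/2}$ and $f_{0,-S}\in\mathbb H^{(p'+1)/2}$. Let the run be fixed, or let it vary with $n$ under the conditions of Theorem 5 with fixed $(L,T,R,\sigma)$. Then $\|\hat f_{-S}-f_{0,-S}\|_{L^2}^2=O_p(\lambda)$, and*
$$\hat\psi_{n,S}-\psi_{0,S}=\frac1n\sum_{i>n}\big[\ell_i(f_{0,-S})-\ell_i(f_0)-\psi_{0,S}\big]+o_p(n^{-1/2}).$$

## 4 Discussions and Conclusions

Finitely many gradient steps can change the norm on the tangent function space of a wide deep ReLU network, but not the space itself. The ratio $C/c$ in Theorem 3 may be large. The theorem is therefore compatible with large finite-sample gains from feature learning, and with changes in spectral slopes fitted over a finite window.

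The results have three limitations.

1. The width tends to infinity first, and the constants depend on $T$. We make no claim about gradient flow or exact empirical risk minimizers.
2. Uniformity in the sample size is proved only for $\sigma>0$, and not for the bound $K_T\preceq CK_{\rm Lap}$.
3. Theorem 8 evaluates the linearized predictors and uses sample splitting. Under the null hypothesis its leading term is identically zero, so it does not by itself justify a $Z$-test.

# Appendix

- Appendix A constructs the infinite-width limit and shows that it is non-degenerate.
- Appendix B proves the estimate for Gaussian fields.
- Appendices C and D prove Theorems 3 and 5.
- Appendix E proves the remaining statements.

## A The Infinite-Width Limit

### A.1 The Limiting Recursion

We allow evaluation at inputs in $\mathcal U=(-\frac1{2p},1+\frac1{2p})^p$. The open cone $\mathcal C=\{w:\inf_{x\in\mathcal U}w\cdot\bar x>0\}$ contains $\bar x$ for every $x\in\mathcal X$.

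A *query* is a pair $q=(x,t)$. At width $m$, define
$$\mathbf h^1_q=\sqrt m\,W_1(t)\bar x,\qquad \mathbf z^l_q=\varphi(\mathbf h^l_q),\qquad \mathbf h^{l+1}_q=W_{l+1}(t)\mathbf z^l_q,$$
$$\mathbf b^L_q=\sqrt m\,a(t),\qquad \mathbf d^l_q=\varphi'(\mathbf h^l_q)\odot\mathbf b^l_q,\qquad \mathbf b^l_q=W_{l+1}(t)^T\mathbf d^{l+1}_q .$$
The output is $\mathbf b^L_q\cdot\mathbf z^L_q/m$. Its gradients in $W_1$, $W_{l+1}$ and $a$ are $\mathbf d^1_q\bar x^T/\sqrt m$, $\mathbf d_q^{l+1}(\mathbf z_q^l)^T/m$ and $\mathbf z^L_q/\sqrt m$.

After merging repeated inputs within a batch, the gradient step at time $t$ is $\sum_{i:t_i=t}c_i^{(m)}\nabla h_{\theta_t}(x_i)$. We call the pairs $i=(x_i,t_i)$ *training queries*. Let $c_i$ be the value of $c_i^{(m)}$ when the network output is replaced by the limit $h_t$ defined below. Discard the training queries with $c_i=0$. If $\sigma=0$, also discard any step with no query left.

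For $q=(x,t)$, the notation $i\prec q$ ranges over training queries with $t_i<t$, and $i\preceq q$ adds $q$ itself. The rules of Section 2.2 give
$$H^l_q=G^l_q+\sum_{i\prec q}A^l_{qi}D^l_i,\qquad B^l_q=\Gamma^l_q+\sum_{i\preceq q}\hat A^l_{qi}Z^l_i,\tag{3}$$
where $Z^l_q=\varphi(H^l_q)$, $D^l_q=\varphi'(H^l_q)B^l_q$ and $h_t(x)=\mathbb E[B^L_qZ^L_q]$. The families $G^l$ and $\Gamma^l$ are independent centred Gaussian families, specified as follows.

In the first layer, $G^1_q=(w_0+\sigma\sum_{t'<t}\mathbf n_{t'})\cdot\bar x$ with independent standard Gaussian vectors $w_0,\mathbf n_{t'}$, and $A^1_{qi}=c_i\,\bar x\cdot\bar x_i$. Thus $H^1_q=w_t\cdot\bar x$, where
$$w_t=w_0+\sigma\sum_{t'<t}\mathbf n_{t'}+\sum_{t_i<t}c_i\varphi'(H_i^1)B^1_i\,\bar x_i .\tag{4}$$
In the last layer, $\Gamma^L_q=a_0\sim N(0,1)$, $\hat A^L_{qi}=c_i$ for $i\prec q$, and $\hat A^L_{qq}=0$. For $l<L$,
$$\mathbb E[G^{l+1}_qG^{l+1}_{q'}]=\mathbb E[Z^l_qZ^l_{q'}],\qquad A^{l+1}_{qi}=c_i\,\mathbb E[Z^l_qZ^l_i]+O^l_{qi},$$
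$$\mathbb E[\Gamma^l_q\Gamma^l_{q'}]=\mathbb E[D^{l+1}_qD^{l+1}_{q'}],\qquad \hat A^l_{qi}=1_{\{i\prec q\}}c_i\,\mathbb E[D^{l+1}_qD^{l+1}_i]+\hat O^l_{qi}.$$
Here $\sum_{i\prec q}O^l_{qi}\Gamma^l_i$ is the projection of $Z^l_q$ onto the span of those $\Gamma^l_i$. Likewise, $\sum_{i\preceq q}\hat O^l_{qi}G^{l+1}_i$ is the projection of $D^{l+1}_q$. These variables depend on no other members of the respective Gaussian families, so projecting onto larger spans gives the same result.

A tilde denotes the part orthogonal to the past. Thus $\tilde G^l_q$ (for $l\ge2$) is $G^l_q$ minus its projection onto $\mathrm{span}\{G^l_i:i\prec q\}$. We define $\tilde\Gamma^l_q$ (for $l<L$), $\tilde Z^l_q$ and $\tilde D^l_q$ in the same way. At a fixed time, $\tilde G^{l+1}$ has the Gram kernel of $\tilde Z^l$, and $\tilde\Gamma^l$ has that of $\tilde D^{l+1}$.

For $l\ge2$, let $\mathcal P^l_t$ be generated by the $G^l_i,\Gamma^l_i$ with $t_i<t$, together with $a_0$ if $l=L$. Then
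$$H^l_q=\tilde G^l_q+U^l_q,\tag{5}$$
where $U^l_q$ is $\mathcal P^l_t$-measurable and the field $\tilde G^l_{(\cdot,t)}$ is independent of $\mathcal P^l_t$. The term $U^l_q$ is a finite combination of the past $G^l_i$ and $D^l_i$. Its coefficients are fixed bounded linear functionals of $Z^{l-1}_q$.

### A.2 Non-degeneracy

**Lemma 9.** *The following hold at each time $t\le T$.*

(a) *Let $\zeta$ collect $w_0$, the $\mathbf n_{t'}$ with $t'<t$, and the $\Gamma_i^1$ with $t_i<t$. The density of $w_t$ is bounded below on bounded sets, and*
$$\mathbb E[1+|\zeta|^2;\ w_t\in dw]\le Ce^{-c|w|^2}dw .$$

(b) *At distinct inputs, the variables $\tilde Z^l_{(x,t)}$ are linearly independent. For $l\ge2$, so are the $\tilde D^l_{(x,t)}$.*

(c) *The map $x\mapsto\tilde Z^l_{(x,t)}$ is $C^1$ in $L^2$. At each $x$, its value and its $p$ partial derivatives are linearly independent.*

*In particular, $\mathbb P(H^l_q=0)=0$ for every $l$ and $q$.*

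*Proof.* We use induction on $t$. By (b) at earlier times, $\zeta$ is a non-degenerate Gaussian vector.

*Part (a).* This is clear for $t=0$, so let $t\ge1$. Let $\zeta'$ be $\zeta$ with each $\Gamma^1_i$ replaced by $B^1_i$. By (3), $B_i^1-\Gamma^1_i$ depends only on $w_0$, the noise and earlier $B^1_j$. Hence $\zeta\mapsto\zeta'$ is a triangular bijection preserving Lebesgue measure.

Freeze the finitely many gates $\varphi'(H^1_i)$ at any pattern. Then $\zeta\mapsto\zeta'$ becomes linear and invertible, and by (4) the map $\zeta'\mapsto w_t$ becomes linear and onto. Summing the resulting Gaussian bounds over all patterns gives the upper bound. It also follows that $|\zeta|\le C|\zeta'|$, so the density of $\zeta'$ is bounded below on bounded sets.

Let $\Omega$ be the open set of $\zeta'$ for which $w_0,\dots,w_{t-1}\in\mathcal C$. On $\Omega$ all past gates equal one, so $w_t$ is linear there. One coordinate of $\zeta'$ leaves $w_0,\dots,w_{t-1}$ unchanged and moves $w_t$ along a vector $v\in\mathcal C$. We call it the *free coordinate*. It is a $B_i^1$ from the last batch or, if $\sigma>0$, the last entry of $\mathbf n_{t-1}$.

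Every $w$ is a value of $w_t$ on $\Omega$. Indeed, take $w_0=w+Mv\in\mathcal C$ with $M$ large, cancel $Mv$ with the free coordinate, and set the other coordinates to zero. Since $\Omega$ is open, this gives a lower density bound near each $w$, and hence on bounded sets.

*Parts (b) and (c) for $l=1$.* A nontrivial combination of the relevant values or derivatives of $Z^1$ has the form $F(w_t)$. Here $F$ vanishes on $-\mathcal C$ but is not almost everywhere zero. For values this is because the kinks lie on distinct hyperplanes. For derivatives it is because $\bar x,e_1,\dots,e_p$ form a basis. This settles $t=0$.

Let $t\ge1$, and suppose $F(w_t)$ equals a combination of past $Z^1_i$. Then almost everywhere on $\Omega$ it does not depend on the free coordinate. On a half-line of values of that coordinate, $w_t\in-\mathcal C$. So $F(w_t)=0$ almost everywhere on $\Omega$. As $w_t$ maps $\Omega$ onto $\mathbb R^{p+1}$, we get $F=0$ almost everywhere, a contradiction.

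*Parts (b) and (c) for $Z^l$, $l\ge2$.* Proceed upward in $l$. If $H_x$ is $C^1$ in $L^2$ and $\mathbb P(H_x=0)=0$, then $\varphi(H_x)$ is $C^1$ with derivative $\varphi'(H_x)\nabla H_x$, by dominated convergence. Since $H^l_q$ is a bounded linear image of $Z_q^{l-1}$, differentiability propagates.

By (5) and the statement for $l-1$, the relevant values and derivatives of $H^l$ form a non-degenerate Gaussian vector given $\mathcal P^l_t$. A combination of values or derivatives of $Z^l$ vanishes when all the preactivations involved are negative. That event has positive conditional probability. So if the combination is $\mathcal P^l_t$-measurable, it is zero almost surely. Restricting to the events where exactly one preactivation is positive shows that its coefficients vanish.

*Part (b) for $D^l$.* Proceed downward from $L$. The same argument applies once we know that $B^l_q\neq0$ with positive probability on the event where only $H^l_q$ is positive. For $l<L$, this holds because $B^l_q$ contains the independent non-degenerate summand $\tilde\Gamma^l_q$. For $l=L$, we have $B^L_q=a_0$ on the past event that all $G^L_i<0$, which has positive probability. ∎

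### A.3 Proof of Proposition 2

Expand each $W_l(t)$ as its initial value plus the updates. In the resulting computation, replace every $c_i^{(m)}$ and every normalized inner product by its value in the recursion (3). This gives a program to which Theorem 1 applies. Mark its vectors by $\circ$.

We show, in the order of computation, that each true vector is almost surely within $o(\sqrt m)$ of its program counterpart. The initial matrices have bounded operator norms, and $\varphi$ is Lipschitz. The scalar coefficients converge by the induction hypothesis and the continuity of $\ell'$. Only the gates need an argument.

The fraction of coordinates on which $\varphi'(\mathbf h)\ne\varphi'(\mathbf h^\circ)$ is at most
$$\mathbb P(|H|\le\epsilon)+o(1)+\frac{|\mathbf h-\mathbf h^\circ|^2}{m\epsilon^2}.$$
It tends to zero by Lemma 9. The empirical fourth moment of $\mathbf b^\circ$ is bounded, so Cauchy–Schwarz gives $|\mathbf d-\mathbf d^\circ|=o(\sqrt m)$.

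Writing $x$ for the query $(x,T)$, we conclude that the NTK converges to
$$K_T(x,x')=\mathbb E[Z^L_xZ^L_{x'}]+\sum_{l=2}^L\mathbb E[D^l_xD^l_{x'}]\,\mathbb E[Z^{l-1}_xZ^{l-1}_{x'}]+\mathbb E[D^1_xD^1_{x'}]\,\bar x\cdot\bar x' .\tag{6}$$
Since $B^L_x$ does not depend on $x$, the function $h_T=\mathbb E[B^LZ^L_\cdot]$ satisfies $\|h_T\|_{\mathcal H_T}\le\|B^L\|_2$. ∎

## B The Sign and the Positive Part of a Gaussian Field

Let $O$ be a ball of radius at most one. Call a map $g$ from $O$ to a real Hilbert space **regular** if it is $r$-smooth and
$$\big[\,\|g-g(x_0)\|^2\,\big]_Q\le C\rho^2\tag{7}$$
for every ball $Q\subset O$ with centre $x_0$ and radius $\rho$. Taking $Q=O$ shows that $\|g\|^2\in\mathbb H^r(O)$.

By (S1) and (S3), regularity survives the removal of a finite-dimensional orthogonal component. It also survives multiplication by a scalar $\psi\in\mathbb H^r(O)$. Indeed, with subscript $0$ denoting values at $x_0$,
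$$\|\psi g-\psi_0g_0\|^2=\psi^2\|g-g_0\|^2+2\psi(\psi-\psi_0)\langle g-g_0,g_0\rangle+(\psi-\psi_0)^2\|g_0\|^2 .\tag{8}$$

**Lemma 10.** *Let $G$ be a regular centred Gaussian field on $O$ with $\|G_x-G_{x'}\|_2\ge c|x-x'|$. Let $\beta\sim N(0,1)$ be independent of $G$, let $u\in\mathbb H^r(O)$, and put $X=\beta+G+u$. There is a concentric ball $O'$, not depending on $u$, on which $\varphi'(X)$ is $s$-smooth and $\varphi(X)$ is regular. All constants are at most $\Lambda=e^{C(1+[u]_{r,O})}$.*

*Proof.* Let $4\rho_0$ be the radius of $O$, and let $O'$ have radius at most $2\rho_0$. Let $\nu$ be finitely supported in $O'$, and put $V=G+u$.

**Step 1: one frequency.** For $\lambda=1+i\omega$ and $\rho=\rho_0/|\lambda|$, we claim that
$$\mathbb E\Big|\int e^{\lambda V}d\nu\Big|^2\le\Lambda\|\nu\|_*^2,\qquad\text{where }\ \|\nu\|_*^2=\rho^p\int\langle\rho\xi\rangle^{-2r}|\hat\nu(\xi)|^2d\xi .\tag{9}$$
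The norm $\|\cdot\|_*$ is that of $k_r$ rescaled by $\rho$. Thus $\|\int F\,d\nu'\|\le[F]_Q\|\nu'\|_*$ whenever $\nu'$ is supported in a ball $Q$ of radius $\rho$.

Rescale the partition in (S4) to write $\nu=\sum_Q\nu_Q$, over a lattice of balls $Q\subset O$ with centres $x_Q$ and radius $\rho$. Fix $Q,Q'$ and let $d=|x_Q-x_{Q'}|/\rho$. Write $g(x)=G_x\in L^2$, and extend the inner product bilinearly to complex vectors. Put
$$z=\lambda g(x_Q)+\bar\lambda g(x_{Q'}),\qquad a(x)=\lambda(g(x)-g(x_Q)),\qquad a'(x')=\bar\lambda(g(x')-g(x_{Q'})).$$
For $x\in Q$ and $x'\in Q'$,
$$\mathbb E\,e^{\lambda G_x+\bar\lambda G_{x'}}=e^{z\cdot z/2}\;e^{z\cdot a+a\cdot a/2}\;e^{z\cdot a'+a'\cdot a'/2}\sum_{k\ge0}\frac{a^{\otimes k}\cdot a'^{\otimes k}}{k!}.$$

Since $r>p/2+1$, the map $g$ is Lipschitz, so $\|z\|\le C(1+d)$. The lower Lipschitz bound gives
$$\mathrm{Re}\,(z\cdot z)=\|g(x_Q)+g(x_{Q'})\|^2-\omega^2\|g(x_Q)-g(x_{Q'})\|^2\le C-cd^2 .$$
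By (S3) and (7), $[a]_Q$ and $[a\cdot a]_Q$ are at most $C$. Expanding the exponentials and using (S1), we get
$$[a^{\otimes k}]_Q\le C^{k+1},\qquad[e^{z\cdot a+a\cdot a/2}]_Q\le e^{C(1+d)},\qquad[e^{\lambda u}]_Q\le\Lambda .$$
For the last bound, factor out $e^{\lambda u(x_Q)}$ and apply (S3). The same bounds hold on $Q'$. Therefore
$$\Big|\mathbb E\int e^{\lambda V}d\nu_Q\int e^{\bar\lambda V}d\nu_{Q'}\Big|\le\Lambda e^{-cd^2+Cd}\|\nu_Q\|_*\|\nu_{Q'}\|_* .$$
The factor $e^{-cd^2+Cd}$ is summable over the lattice. The Schur test and (S4) now give (9).

**Step 2: summing the frequencies.** Let $F_1=\varphi'$ and $F_2=\varphi$. Then
$$\int e^{-\lambda b}F_k(b+V)\,db=\lambda^{-k}e^{\lambda V}.$$
The density of $\beta$ at $b$ is at most $Ce^{-2b}$. Plancherel's theorem in $b$ and (9) therefore give
$$\mathbb E\Big|\int F_k(X)d\nu\Big|^2\le C\int|\lambda|^{-2k}\,\mathbb E\Big|\int e^{\lambda V}d\nu\Big|^2d\omega\le\Lambda\int I_k(\xi)|\hat\nu(\xi)|^2d\xi,$$
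where $I_k(\xi)=\int_1^\infty v^{-2k-p}\langle\xi/v\rangle^{-2r}dv$. Splitting at $v=\langle\xi\rangle$ and using $2r-p=5/2$, we find
$$I_k(\xi)\le C\langle\xi\rangle^{-2r}\int_1^{\langle\xi\rangle}v^{5/2-2k}dv+C\langle\xi\rangle^{1-2k-p}.$$
Thus $I_1\le C\langle\xi\rangle^{-2s}$ and $I_2\le C\langle\xi\rangle^{-2r}$. So $\varphi'(X)$ is $s$-smooth and $\varphi(X)$ is $r$-smooth.

**Step 3: condition (7) for $\varphi(X)$.** Fix $Q\subset O'$ with centre $x_0$ and radius $\rho$. Put $X_0=X_{x_0}$ and
$$\kappa(x)=\mathrm{Cov}(X_x,X_0)/\mathrm{Var}(X_0).$$
Then $\kappa(x_0)=1$ and $[\kappa]_{r,O}\le C$. Choose $O'$ so small that $\kappa\ge1/2$ on it for every $x_0\in O'$.

We can write $X/\kappa=X_0+\rho\Delta$, where the Gaussian field $\Delta$ is independent of $X_0$. By (S2), (S3) and (8), its mean function $\mu$ and variance function $v$ satisfy $[\mu]_Q,[v]_Q\le\Lambda$. Since $\varphi(X)=\kappa\varphi(X/\kappa)$, identity (8) reduces the task to proving $[J]_Q\le\Lambda\rho^2$ for
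$$J=\mathbb E\big(\varphi(X/\kappa)-\varphi(X_0)\big)^2 .$$

Let $\varphi_1$ be smooth and equal to $\varphi$ outside $[-1,1]$. Put $\varphi_\rho(y)=\rho\varphi_1(y/\rho)$ and $e=\varphi_\rho(X_0)-\varphi(X_0)$, so that $|e|\le C\rho$. Then
$$J=\rho^2\,\mathbb E\,\Theta(\Delta)+2\,\mathbb E\big[e\,(\varphi(X/\kappa)-\varphi(X_0))\big]-\mathbb Ee^2,$$
where
$$\Theta(y)=\rho^{-2}\,\mathbb E\big(\varphi(X_0+\rho y)-\varphi_\rho(X_0)\big)^2 .$$
By Step 2 and (S3), the last two terms of $J$ have $[\cdot]_Q$-norm at most $\Lambda\rho^2$.

For the first term, $|\Theta(0)|$ and $|\Theta'(0)|$ are at most $C$. If $\pi_0$ is the density of $X_0$, then
$$\Theta''(y)=2\,\mathbb P(X_0>-\rho y)-2\rho\,\varphi_1(-y)\,\pi_0(-\rho y).$$
As $\mathrm{Var}(X_0)\ge1$, all derivatives of $\Theta$ grow polynomially, uniformly in $Q$ and $u$. Let $\Psi(\mu,v)=\mathbb E\,\Theta(\mu+\sqrt v\gamma)$ with $\gamma\sim N(0,1)$. Because $\partial_v\Psi=\frac12\partial_\mu^2\Psi$, the same is true of $\Psi$ on $\mathbb R\times[0,\infty)$. So (S2) gives $[\mathbb E\,\Theta(\Delta)]_Q\le\Lambda$. ∎

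## C Proof of Theorem 3

All fields are taken at time $T$. In layer $l\ge2$, let $\zeta$ be the finite Gaussian vector generating $\mathcal P_T^l$. In layer one, let it be the vector of Lemma 9(a). Call a function $Y$ of $\zeta$ *tame* if $|Y|\le C(1+|\zeta|)$. By (3), all variables attached to training queries are tame.

### C.1 The Forward Fields

**Claim.** *Near each point of $\mathcal U$, the field $Z^l$ is regular, and $Y\varphi'(H^l)$ is $s$-smooth for every tame $Y$.*

*First layer.* Apply Lemma 10 with $u=0$ and $G_x=w'\cdot x$, where $w'$ is standard Gaussian. By locality and homogeneity, for every isotropic centred Gaussian $w$, the field $\varphi(w\cdot\bar x)$ is $r$-smooth and $\varphi'(w\cdot\bar x)$ is $s$-smooth on every ball. By Lemma 9(a), multiples of their Gram kernels dominate those of $Z^1$ and $Y\varphi'(H^1)$.

It remains to check (7). Let $w'$ now denote the first $p$ coordinates of $w_T$, and put $b=w_T\cdot\bar x_0/\rho$. For $|y|<1$,
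$$\rho^{-2}\|Z^1_{x_0+\rho y}-Z^1_{x_0}\|_2^2=\mathbb E\big(\varphi(b+w'\cdot y)-\varphi(b)\big)^2 .$$
The event $|b|\ge|w'|$ contributes a quadratic polynomial in $y$ with bounded coefficients. On $|b|<|w'|$, Lemma 9(a) bounds the density of $(w',b)$ by a fixed multiple of a fixed isotropic Gaussian density. The integrand equals
$$\varphi(b+w'\cdot y)\,\big(b-2\varphi(b)+w'\cdot y\big)+\varphi(b)^2 .$$
So this contribution is a bounded constant plus a combination, with coefficients $1,y_1,\dots,y_p$, of uniformly bounded linear functionals of the isotropic field $\varphi(b+w'\cdot y)$. It is therefore bounded in $\mathbb H^r$ of the unit ball.

*Layer $l\ge2$.* Fix $x_*$. The field $\tilde G^l$ has the Gram kernel of $\tilde Z^{l-1}$, so it is regular near $x_*$. Put
$$\beta=\tilde G^l_{x_*}/\|\tilde G^l_{x_*}\|_2,\qquad\psi(x)=\mathbb E[\beta\tilde G^l_x],\qquad G=\tilde G^l/\psi-\beta .$$
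On a small ball $O$ around $x_*$, the function $\psi\in\mathbb H^r(O)$ is bounded below by a positive constant. The field $G$ is regular and independent of $\beta$. By Lemma 9(c), $G$ is $C^1$ with injective derivative at $x_*$. After shrinking $O$, it satisfies the lower Lipschitz bound of Lemma 10.

By (5), $H^l=\psi\,(\beta+G+u)$ with $u=U^l/\psi$. The description of $U^l$ and the induction hypothesis give $[u]_{r,O}\le C(1+|\zeta|)$. Apply Lemma 10 and (8) conditionally on $\zeta$. Gram kernels and squared distances are averages of their conditional versions, and $\mathbb Ee^{C|\zeta|}<\infty$. This proves the claim.

### C.2 The Backward Fields and the Upper Bound

We show by downward induction that, near each point,
$$B^l_x=\tilde\Gamma^l_x+\sum_j\alpha^l_j(x)Y^l_j+\vartheta^l(x)Z^l_x .\tag{10}$$
Here the sum is finite, the $Y^l_j$ are tame, and $\alpha^l_j,\vartheta^l\in\mathbb H^s$. The field $\tilde\Gamma^l$ is $s$-smooth and independent of $(\zeta,H^l)$. Multiplying (10) by $\varphi'(H^l_x)$ and using the claim and (S1) shows that $D^l$ is $s$-smooth.

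For $l=L$, (10) holds with $\tilde\Gamma^L=0$ and $\vartheta^L=0$. Suppose it holds for $l+1$. Then $\tilde\Gamma^l$ is $s$-smooth, because it has the Gram kernel of $\tilde D^{l+1}$. The term $\Gamma^l_x-\tilde\Gamma^l_x$ and the terms $c_i\mathbb E[D_x^{l+1}D_i^{l+1}]Z_i^l$ have the required form, since their coefficients are linear functionals of $D^{l+1}_x$.

For the remaining term, put $\tau(x)=\|\tilde G^{l+1}_x\|_2$. It is positive by Lemma 9, and it lies in $\mathbb H^r$ by regularity and (S2). Projecting separately onto the past $G^{l+1}_i$ and onto $\tilde G^{l+1}_x$ gives
$$\sum_{i\preceq x}\hat O^l_{xi}Z^l_i=\sum_{i\prec x}\alpha_i'(x)Z^l_i+\vartheta^l(x)\tilde Z^l_x,\qquad\vartheta^l=\tau^{-2}\,\mathbb E[D^{l+1}\tilde G^{l+1}],$$
where each $\alpha'_i$ is a linear functional of $D_x^{l+1}$. Also, $\tilde Z^l_x-Z_x^l$ is a combination of tame variables with coefficients in $\mathbb H^r$. So it suffices to show that $\vartheta^l\in\mathbb H^s$. Inserting (10) for $l+1$ and conditioning on the past gives
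$$\vartheta^l=\frac1\tau\sum_j\alpha^{l+1}_j\,\mathbb E\big[Y^{l+1}_j\,\Phi'(U^{l+1}/\tau)\big]+\vartheta^{l+1}\,\mathbb E\,\Phi(U^{l+1}/\tau).$$
This lies in $\mathbb H^s$ by (S1) and (S2), which completes the induction.

Thus every $Z^l$ and $D^l$ is $s$-smooth near each point of $\mathcal X$, and hence on $\mathcal X$. By (6) and (S1), $K_T\preceq Ck_s$.

### C.3 The Lower Bound

Let $K_{\rm gate}$ and $\tilde K$ be the Gram kernels of $\varphi'(w_T\cdot\bar x)$ and $\tilde\Gamma^1_x$. The field $D^1$ is the sum of $\varphi'(H^1)\tilde\Gamma^1$ and a function of $\zeta$, and these two parts are orthogonal. Since $\bar x\cdot\bar x'\succeq1$, formula (6) gives
$$K_T\succeq K_{\rm gate}\,\tilde K .\tag{11}$$

We bound $K_{\rm gate}$ by the usual Fourier-slice computation (compare Ongie et al., 2020). For a unit vector $e\in\mathbb R^p$, put $F_e(b)=\nu\{x:e\cdot x+b>0\}$, and let $I=[-2\sqrt p,2\sqrt p]$. The lower density bound for $w_T$ gives
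$$K_{\rm gate}[\nu]\ge c\int_{S^{p-1}}\|F_e\|_{L^2(I)}^2\,de .$$
The function $F_e$ vanishes for $b<-\sqrt p$ and is constant for $b>\sqrt p$. Integration by parts therefore gives $\|F'_e\|_{\mathbb H^{-1}(\mathbb R)}\le C\|F_e\|_{L^2(I)}$. The measure $F_e'$ is the image of $\nu$ under $x\mapsto-e\cdot x$. Hence
$$K_{\rm gate}[\nu]\ge c\iint\langle\omega\rangle^{-2}|\hat\nu(\omega e)|^2\,d\omega\,de=c\int\langle\xi\rangle^{-2}|\xi|^{1-p}|\hat\nu(\xi)|^2d\xi\ge c\,k_s[\nu].\tag{12}$$

The field $\tilde\Gamma^1$ is $s$-smooth, and it is nowhere zero by Lemma 9(b). By compactness, the RKHS of $\tilde K$ contains finitely many $\psi_j\in\mathbb H^s(\mathcal X)$ with $\sum_j\psi_j^2>0$ on $\mathcal X$. By (11) and (12), $\psi_j\mathbb H^s\subset\mathcal H_T$ for each $j$. Every $f\in\mathbb H^s$ can be written as
$$f=\sum_j\psi_j\cdot\frac{\psi_jf}{\sum_k\psi_k^2},$$
and each fraction lies in $\mathbb H^s$ by (S1) and (S2). So $\mathbb H^s\subset\mathcal H_T$, which means that $K_T\succeq ck_s$. ∎

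## D Proof of Theorem 5

In this appendix, constants depend only on $(p,L,T,R,\sigma)$.

We extend (5) to the first layer. For $t\ge1$, take $\tilde G^1_q=\sigma\mathbf n_{t-1}\cdot\bar x$, and let $\mathcal P^1_t$ be generated by the other entries of $\zeta$. For $t=0$, take $\tilde G^1_q=w_0\cdot\bar x$ and the trivial $\sigma$-field. Write $\tau^l_q=\|\tilde G^l_q\|_2$.

**Step 1: second moments.** For large $m$, the initial weight matrices and the $N_t$ have bounded operator norms. The gradient in one matrix has norm at most $|\bar x|$ times the product of the norms of the others. So all operator norms stay below $C$ for $T$ steps. In the limit, all $H,B,G,\Gamma$ have $L^2$ norm at most $C$, and at each time
$$\|H^l_x-H^l_{x'}\|_2\le C|x-x'|,\qquad\|B^l_x-B^l_{x'}\|_2\le C\|D^{l+1}_x-D^{l+1}_{x'}\|_2 .\tag{13}$$
This already bounds $K_T(x,x)$ and $\|h_T\|_{\mathcal H_T}$.

Next, $\tau^1_q\ge\min(\sigma,1)$ and
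$$(\tau_q^{l+1})^2=\|\tilde Z^l_q\|_2^2\ge\mathbb E\,\mathrm{Var}(Z^l_q\mid\mathcal P^l_t).$$
Since $|U^l_q|\le C$ with probability at least $1/2$, induction on $l$ gives $c\le\tau^l_q\le C$.

**Step 2: a small-ball inequality.** A *weight of order $k$* is a product $\Pi=\prod_{j\le k}(1+|g_j|)$, where the $g_j$ lie in the Gaussian linear space of the layer and have variance at most one.

Let $\gamma$ be a standard normal variable in that space, and let $\mathcal G$ be generated by a subspace orthogonal to $\gamma$. For $\mathcal G$-measurable $U$ and $\Delta\ge0$, and $\tau\ge c$,
$$\mathbb E\big[1\{|U+\tau\gamma|\le\Delta\}\,\Pi\big]\le C_k\,\mathbb E[\Delta\,\Pi'],\tag{14}$$
where $\Pi'$ is the weight formed from $g'_j=\mathbb E[g_j\mid\mathcal G]$.

To see this, write $g_j=g_j'+\alpha_j\gamma+g_j''$ with $g''_j$ independent of $(\mathcal G,\gamma)$. Then $1+|g_j|\le(1+|g'_j|)(1+|\gamma|)(1+|g''_j|)$. Now integrate over $\gamma$, using that $(1+|y|)^k\Phi'(y)$ is bounded.

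**Step 3: the coefficients.** We claim that
$$\sum_i|A^l_{qi}|\le C,\qquad\sum_i|\hat A^l_{qi}|\le C .\tag{15}$$
We use induction over the $2L(T+1)$ forward and backward stages. Each stage treats all queries at one time in one layer, so the number of stages does not depend on the data.

Let $F$ be a variable $H,Z,B$ or $D$ whose recursion (3) uses only rows already known to satisfy (15). Then $|F|$ is at most $C$ times a convex combination of weights of order one. Add a constant of size at most $\epsilon$ to each $G$ and $\Gamma$ in (3), keep the coefficients fixed, and call the result $F^\epsilon$. We show that
$$\mathbb E\big[|F^\epsilon-F|\,\Pi\big]\le C_k\epsilon\qquad\text{for all weights }\Pi\text{ of order }k.\tag{16}$$

This property passes through $\varphi$, and through linear combinations whose coefficients have bounded $\ell_1$ norm. For a gate,
$$|D^\epsilon_q-D_q|\le|B^\epsilon_q-B_q|+|B_q|\,1\{|H_q|\le|H^\epsilon_q-H_q|\}.$$
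By (3), the difference $H_q^\epsilon-H_q$ is $\mathcal P_t$-measurable. So (14), with weights of order $k+1$, handles the second term. This proves (16).

The vector $\Gamma=(\Gamma^l_i)_{i\prec q}$ has an invertible covariance matrix $\Sigma$, by Lemma 9. Shifting it by $\epsilon v$ and differentiating the Gaussian density gives
$$\frac{d}{d\epsilon}\mathbb E(Z_q^l)^\epsilon\Big|_{\epsilon=0}=\mathbb E[Z^l_q\,v^T\Sigma^{-1}\Gamma]=\sum_iv_iO^l_{qi}.\tag{17}$$
With $v_i=\mathrm{sign}\,O^l_{qi}$, (16) gives $\sum_i|O^l_{qi}|\le C$. Shifting $(G^{l+1}_i)_{i\preceq q}$ in $D^{l+1}_q$ bounds $\sum_i|\hat O^l_{qi}|$ in the same way. Since $\sum_i|c_i|\le R$, (15) holds at the next stage.

**Step 4: proof of (2).** Fix a layer, and write $H_x=U+\tau\gamma$ with $\gamma=\tilde G_x/\tau$. Let $\mathcal G$ be generated by the Gaussian variables orthogonal to $\gamma$. Then $H_{x'}-H_x=\Delta+\alpha\gamma$, where $\Delta$ is $\mathcal G$-measurable. By (13), $\|\Delta\|_2+|\alpha|\le C|x-x'|$.

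We may assume $|x-x'|$ is so small that $|\alpha|\le\tau/2$. If the gates at $x$ and $x'$ differ, then $|H_x|\le|\Delta|+|\alpha\gamma|$, and hence $|H_x|\le2|\Delta|+2|\alpha U|/\tau$. By Step 3, $B_x^2$ is at most $C$ times a convex combination of weights of order two. So (14) and Cauchy–Schwarz give
$$\mathbb E\big[B_x^2\,|\varphi'(H_x)-\varphi'(H_{x'})|\big]\le C|x-x'| .$$
Downward induction with (13) yields $\|D^l_x-D^l_{x'}\|_2^2\le C|x-x'|$ in every layer. Now (6) gives (2). Appendix E.1 shows that (2) implies (1).

**Step 5: suprema.** We show by induction on $l$ that, at each time,
$$\sum_i|A^l_{xi}-A^l_{x'i}|\le C|x-x'| .\tag{18}$$
This is clear for $l=1$. Given (18) for $l$, both $|U_x-U_{x'}|$ and $|H_x-H_{x'}|$ in that layer are at most $C|x-x'|$ times a convex combination of weights of order one.

Shift $\Gamma$ as in (17), and put $\delta_x=H_x^\epsilon-H_x=\sum_iA_{xi}(D_i^\epsilon-D_i)$. The derivative of $\mathbb E\varphi(u+\tau\gamma)$ in $u$ is $\Phi(u/\tau)$, which is Lipschitz in $(u,\tau)$ for $\tau\ge c$. Conditioning on the past and using (16), we get
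$$\big|\mathbb E[Z^\epsilon_x-Z_x-Z^\epsilon_{x'}+Z_{x'}]\big|\le\mathbb E|\delta_x-\delta_{x'}|+C\,\mathbb E\big[|\delta_x|\,(|U_x-U_{x'}|+|\tau_x-\tau_{x'}|)\big]\le C\epsilon|x-x'| .$$
By (17) with $v_i=\mathrm{sign}(O^l_{xi}-O^l_{x'i})$, together with (13), this gives (18) for $l+1$.

It follows that $\|H^l_x-H^l_{x'}\|_k\le C_k|x-x'|$ for every $k$. Kolmogorov's continuity theorem then gives $\mathbb E\sup_{x\in\mathcal X}|H^l_{(x,t)}|\le C$.

**Step 6: the lower bound.** Call a field $F$ *flat* if there is $Y$ with $\|Y\|_2\le C$ such that $\mathbb E[YF_x]$ is constant in $x\in\mathcal X$ and at least $c$. This property depends only on the Gram kernel, and it implies that this kernel is $\succeq c$. A flat centred Gaussian field of bounded variance is $b\beta$ plus a field independent of $\beta$. Here $c\le b\le C$, and $\beta$ is a standard normal variable in the closed span of the field.

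The field $\tilde G^1$ is flat. Suppose $\tilde G^l$ is flat at time $t$, and write $H^l=b\beta+V$ with $\beta$ independent of $(V,\mathcal P^l_t)$. Let $\mathcal E=\{\sup|V|\le M\}$. By Step 5, $\mathbb P(\mathcal E)\ge1-C/M$.

Fix a large $M$. Choose a bounded function $\chi$ supported in $[M/b,M/b+1]$ with $\mathbb E\chi(\beta)=0$ and $\mathbb E[\beta\chi(\beta)]=1$. Then $Y=1_{\mathcal E}\chi(\beta)$ is orthogonal to the past, and $\mathbb E[YZ^l_x]=b\,\mathbb P(\mathcal E)$. Hence $\tilde Z^l$ and $\tilde G^{l+1}$ are flat. So every $\tilde G^l$ is flat at every time.

Let $\mathcal A\in\mathcal P^l_t$ have probability at least $c$. Choose $M$ with $\mathbb P(\mathcal A\cap\mathcal E)\ge c/2$, and intersect with $\{\pm b\beta>M\}$. This shows that
$$\mathbb P(\mathcal A,\ \inf_xH^l_{(x,t)}>0)\ge c',\qquad\mathbb P(\mathcal A,\ \sup_xH^l_{(x,t)}<0)\ge c' .\tag{19}$$

In layer $L$, start from $\{|a_0|\ge1\}$ and apply (19) at times $0,\dots,T-1$. The event
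$$\mathcal A=\{|a_0|\ge1,\ H^L_i<0\text{ for all training queries }i\}\in\mathcal P^L_T$$
then has probability at least $c$, and $B^L=a_0$ on it. With $\beta$ and $\mathcal E$ taken at time $T$ and $M$ large, put
$$Y=a_0^{-1}\,1_{\mathcal A\cap\mathcal E}\,\mathrm{sign}(\beta)\,1\{b|\beta|>M\}.$$
This variable is orthogonal to the past, and $\mathbb E[YD^L_x]=\mathbb P(\mathcal A\cap\mathcal E)\,\mathbb P(b\beta>M)\ge c$. So $\tilde\Gamma^{L-1}$ is flat.

Suppose $2\le l<L$ and $\tilde\Gamma^l$ is flat, with component $b'\beta'$. Then $Y=\beta'1\{\inf H^l>0\}$ is orthogonal to the past. By (19), $\mathbb E[YD^l_x]=b'\,\mathbb P(\inf H^l>0)\ge c$. So $\tilde\Gamma^{l-1}$ is flat. We conclude that $\tilde K\succeq c$ in (11).

Finally, $w_T$ is the sum of a vector with bounded second moment and an independent isotropic Gaussian vector of variance at least $\min(\sigma^2,1)$. Its density is therefore uniformly bounded below on bounded sets. So (12) holds with a uniform constant, and (11) gives $K_T\succeq ck_s$. ∎

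## E Remaining Proofs

### E.1 Proof of Corollary 4

The upper bound in Theorem 3 implies (2). Divide $[0,1]^{p'}$ into $k^{p'}$ equal cubes. By (2), each $K_{-S}(x,\cdot)$ is within squared RKHS distance $C/k$ of the span of the sections at the centres. Therefore $\sum_{j>k^{p'}}\mu_j\le C/k$ for every $P$. Monotonicity gives $\mu_{2k^{p'}}\le Ck^{-p'-1}$. Together with $\mu_1\le C$, this proves (1).

For the lower bound, place $k^{p'}$ disjoint translates of a smooth bump of width $c/k$ in the open set. On their span,
$$\|f\|^2_{\mathcal H_{-S}}\le C\|f\|^2_{\mathbb H^{(p'+1)/2}}\le Ck^{p'+1}\|f\|_{L^2(P)}^2 .$$
The min–max principle gives $\mu_{k^{p'}}\ge c_Pk^{-p'-1}$. ∎

### E.2 Proof of Proposition 6

Let $\tau_j(x_1)$ be a tent function that is positive exactly on slab $j$. Give the first layer one unit equal to the constant $1$, and finitely many units $\epsilon\varphi(x_1-u)$ whose span contains all the tents. For each $e\in\{\pm1\}^J$, give the second layer a unit with preactivation $\epsilon'\sum_je_j\tau_j$ and output weight $2^{-J/2}$. The norm bounds hold if first $\epsilon$ and then $\epsilon'$ is small enough.

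On slab $j$, the derivative of the output in the weight from the constant unit to unit $e$ is $2^{-J/2}1\{e_j=1\}$. For inputs in slabs $j$ and $j'$, these derivatives contribute $\frac14(1+1\{j=j'\})$ to the NTK. This kernel has $J$ eigenvalues of size at least $1/(4J)$, and the remaining contributions are positive semidefinite. ∎

### E.3 Proof of Corollary 7

The restriction of $K_{\rm Lap}$ to the slice is the Laplace kernel in dimension $p'$. So Theorem 3 gives $\mathcal H_{-S}=\mathbb H^{(p'+1)/2}$, and this space contains $h_{T,-S}$ by Proposition 2. The same two results, applied in dimension $p'$, place the retrained limit in this space. ∎

### E.4 Proof of Theorem 8

Condition on the run and the slice, and write $\mathcal H=\mathcal H_{-S}$ and $f^*=f_{0,-S}$. In both cases of the theorem, (1) holds with a fixed constant, $\|u\|_\infty\le C\|u\|_{\mathcal H}$, and $g_0=f^*-h_{T,-S}$ satisfies $\|g_0\|_{\mathcal H}\le C$. For $M\ge1$, consider the convex set
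$$\mathcal K=\{u:\|u\|_{\mathcal H}\le M,\ \|u\|_{L^2}^2\le M^4\lambda\}.$$

The functions in the unit ball of $\mathcal H$ with squared $L^2$ norm at most $\delta$ have Rademacher complexity at most $(\frac2n\sum_j\min(\delta,\mu_j))^{1/2}$ (Bartlett et al., 2005, Theorem 6.5). Symmetrization, contraction and (1) therefore give
$$\mathbb E\sup_{u\in\mathcal K}\big|(\mathbb P_n-\mathbb P)(\ell(f^*+u)-\ell(f^*))\big|\le CMn^{-1/2}(M^2\lambda)^{\frac1{2(p'+1)}}\le CM^{3/2}\lambda .$$

Since $f^*$ is the true logit and is bounded,
$$\frac{c\,\|u\|^2_{L^2}}{1+\|u\|_\infty}\le\mathbb E[\ell(f^*+u)-\ell(f^*)]\le\frac18\|u\|_{L^2}^2 .$$
On the boundary of $\mathcal K$, one of the two constraints is an equality. In either case, the penalized population risk at $g_0+u$ exceeds that at $g_0$ by at least $(cM^2-CM)\lambda$. For large $M$, Markov's inequality and convexity show that $\hat g-g_0\in\mathcal K$ with probability at least $1-CM^{-1/2}$. This proves the rate.

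Given the first half of the sample, $\ell_i(\hat f_{-S})-\ell_i(f^*)$ has mean $O_p(\lambda)$ and variance $O_p(\lambda)$ for $i>n$. Its average is $O_p(\lambda+\sqrt{\lambda/n})=o_p(n^{-1/2})$. Subtracting the same statement for $S=\emptyset$ gives the expansion. ∎
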